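# Nearly tight bounds on derandomised dimensionality reduction for the linear classification of Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two Gaussian classes in $\mathbb{R}^d$ whose means lie $r\leqslant\sqrt d$ standard deviations apart, with $r$ above a constant that depends on the target error. On average over a random projection, order $d/r^2$ dimensions suffice for linear classification, yet no fixed linear map can save even one dimension on all such problems. We determine the cost of removing the randomness, up to a factor $\log d$, when the map may be nonlinear. For fixed target error, and covariances bounded below by a fixed but arbitrarily small multiple of the identity, a single piecewise affine map into $O(d/r)$ dimensions serves every pair of classes. No measurable map can do so with fewer than $\Omega(d/(r\log d))$ dimensions, even for classes with a common covariance. If the map is drawn from a pool of $N\leqslant r^2$ maps, both bounds are divided by $\sqrt N$. The upper bound extends to all classes of finite variance that contain a small Gaussian component.

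## 1. Introduction

A dimensionality reduction is non-adaptive if it is chosen before the learning problem is known. Random projection (RP) is the standard example, and it works well for classification [1, 2]. Suppose the means of two Gaussian classes are $r$ standard deviations apart. With known parameters and a spherical model covariance, the bound of Durrant and Kabán [1] shows that Fisher's Linear Discriminant (FLD) in a $k$-dimensional RP has average error at most
$$\left(1+\frac{r^2}{4d}\right)^{-k/2}. \tag{1.1}$$
For $r\leqslant\sqrt d$, order $d/r^2$ dimensions therefore suffice.

The average in (1.1) cannot be dropped, because every projection has a kernel. This matters when one representation must serve all future tasks, or when the tasks may depend on the representation (compare [3]). We ask how much of the saving is due to the randomness. Can a *fixed* map, possibly nonlinear, reduce the dimension while leaving *every* well separated pair of classes easy for a linear classifier?

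It can. Up to a logarithmic factor the best dimension is $d/r$, the geometric mean of $d$ and $d/r^2$. We also find the trade-off between the deterministic and the fully random cases, summarised in Table 1.

*Table 1: Order of the dimension needed for fixed target error, for Gaussian classes with covariances bounded below, $r$ above a constant and $N\leqslant r^2\leqslant d$.*

| | One fixed map | Pool of $N$ maps |
|---|---|---|
| Lower bound for linear maps (lemma 1.1) | $d$ | $d/N$ |
| Upper bound (theorem 2.1) | $d/r$ | $d/(r\sqrt N)$ |
| Lower bound for all maps (theorem 2.2) | $d/(r\log d)$ | $d/(r\sqrt N\log d)$ |

The closest earlier work concerns halfspaces with a margin. Kamath, Montasser and Srebro [4] study the dimension of randomised feature maps. Hatami, Hosseini and Meng [5] show that a fixed map cannot save a dimension if no errors are allowed. Chornomaz, Moran and Waknine [6] separate randomised from deterministic representations. They also introduce approximate sign-rank, which allows errors and for which further lower bounds are proved in [7]. In those lower bounds the data may follow any distribution that respects the margin, so they do not cover Gaussian classes. To our knowledge neither a fixed map with $o(d)$ features nor a lower bound of order larger than $d/r^2$ was previously known for the problem considered here.

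### 1.1. The classification problem

A problem is a pair $P=(P_0,P_1)$ of distributions on $\mathbb{R}^d$, with means $\mu_y$ and covariances $\Sigma_y$. The classes have equal priors. We call $P$ *$r$-separated* if
$$\|\mu_1-\mu_0\|\geqslant r\sqrt\lambda,\qquad \lambda=\max_y\lambda_{\max}(\Sigma_y).$$
This is Dasgupta's $c$-separation [8], used in [1], with $c=r/\sqrt d$.

A class is *$\sigma$-smooth* if it is the law of $\mathbf{x}'+\sigma\zeta\mathbf{e}_1$, where $\zeta\sim\mathcal N(0,1)$ is independent of $\mathbf{x}'$. Every Gaussian with covariance $\Sigma\succeq\sigma^2I$ is $\sigma$-smooth.

### 1.2. Non-adaptive feature maps

A feature map is any Borel function $g:\mathbb{R}^d\to\mathbb{R}^k$. We judge it by the best linear classifier on its output:
$$\operatorname{err}(g,P)=\inf_{\mathbf{u},\beta}\ \tfrac12P_0\{\langle\mathbf{u},g(\mathbf{x})\rangle+\beta>0\}+\tfrac12P_1\{\langle\mathbf{u},g(\mathbf{x})\rangle+\beta\leqslant0\}.$$
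These classifiers have VC dimension at most $k+1$, so empirical risk minimisation comes within any fixed tolerance of this error from $O(k)$ examples.

A *pool* is a list $g_1,\dots,g_N$ of feature maps into $\mathbb{R}^k$. Drawing a member uniformly takes $\log_2N$ random bits, and $N=1$ is the deterministic case. A learner might instead select the best member for the problem at hand, as in [9]. Our upper bound holds for the random member, and our lower bounds hold even for the best one.

### 1.3. Linear maps and Fisher's Linear Discriminant

We first record why neither linear maps nor FLD can reach the dimension we are aiming for.

**Lemma 1.1.** *Let $g_1,\dots,g_N$ be a pool with $Nk<d$, and let $r>0$. Consider the problems $P=(\mathcal N(-\mu,I),\mathcal N(\mu,I))$ with $\|\mu\|=r/2$.*

*(i) If the maps are affine, there is a $\mu$ with $\operatorname{err}(g_i,P)=1/2$ for all $i$.*

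*(ii) If the maps are square integrable under $\mathcal N(0,I)$, there is a $\mu$ for which the two class means coincide in all $N$ feature spaces. The FLD weight vector is then zero in each of them.*

*Proof.* For (i), take $\mu$ in the common kernel of the linear parts. For (ii), write $g=(g_1,\dots,g_N)$ and let $\mathbf{z}\sim\mathcal N(0,I)$. The function
$$\mu\mapsto \mathrm{E}\,g(\mu+\mathbf{z})=\mathrm{E}\big[g(\mathbf{z})e^{\langle\mu,\mathbf{z}\rangle-\|\mu\|^2/2}\big]\in\mathbb{R}^{Nk}$$
is continuous by the Cauchy–Schwarz inequality. By the Borsuk–Ulam theorem it takes equal values at two antipodal points of the sphere of radius $r/2$. □

*Table 2: Notation.*

| | |
|---|---|
| Data dimension, feature dimension | $d$, $k$ |
| Class separation, target error | $r$, $\varepsilon$ |
| Number of maps in the pool | $N$ |
| Euclidean norm, or operator norm of a matrix | $\Vert\cdot\Vert$ |
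| Open halfspace $\{\mathbf{v}:\langle\mathbf{u},\mathbf{v}\rangle>0\}$ | $H_{\mathbf{u}}$ |
| Absolute constant, which may change between occurrences | $C$ |
| Positive constants depending only on $\varepsilon$ | $c_\varepsilon$, $C_\varepsilon$ |

## 2. Results

Our first theorem constructs the maps. It assumes nothing about the tails of the classes beyond finite variance.

**Theorem 2.1.** *Let $0<\varepsilon<1/2$, $\sigma>0$, $4/\varepsilon\leqslant r^2\leqslant d$ and $1\leqslant N\leqslant r^2$. There are piecewise affine maps $g_1,\dots,g_N:\mathbb{R}^d\to\mathbb{R}^k$, with*
$$k\leqslant C_\varepsilon\frac{d}{r\sqrt N},$$
*such that $\frac1N\sum_{i=1}^N\operatorname{err}(g_i,P)\leqslant\varepsilon$ for every $r$-separated pair $P$ of $\sigma$-smooth classes with finite covariances.*

Our second theorem shows that no maps do much better, even when the classes follow the model assumed by FLD exactly.

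**Theorem 2.2.** *Let $0<\varepsilon<1/2$, $d\geqslant2$ and $1\leqslant N\leqslant r^2\leqslant d$. Let $g_1,\dots,g_N:\mathbb{R}^d\to\mathbb{R}^k$ be Borel maps with*
$$1\leqslant k\leqslant c_\varepsilon\frac{d}{r\sqrt N\log d}. \tag{2.1}$$
*Then there are $\mu_0,\mu_1$ and $\Sigma$ with*
$$\|\mu_1-\mu_0\|\geqslant r,\qquad \Big(1-\frac{4r^2}{5d}\Big)I\preceq\Sigma\preceq I,$$
*such that $P=(\mathcal N(\mu_0,\Sigma),\mathcal N(\mu_1,\Sigma))$ has $\operatorname{err}(g_i,P)>\varepsilon$ for every $i$.*

#### 2.0.1. Remark

The maps in theorem 2.1 depend on $\sigma$, but their dimension does not. Theorem 2.2 assumes no continuity, boundedness or limit on the precision of the features, and $\varepsilon$ may be any constant below $1/2$.

### 2.1. Structure of paper

For the upper bound we fix $m$ projections into $\mathbb{R}^\ell$ and let the noise in each data point decide which one is applied to it. Replacing shared randomness by a private choice from a short list is Newman's idea [10]. On its own it saves nothing here: if each projection had its own block of features, we would need $m\ell\geqslant d$ dimensions.

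We instead write all $m$ projections into the *same* $\ell$ coordinates. Section 2.2 shows that the $m$ images of any direction can be made nearly linearly independent. Section 2.3 deduces that one weight vector can serve almost all $m$ projections, provided it flips the class means in the remaining few.

For the lower bound we start with two copies of $\mathcal N(0,I)$ and move their means apart by a random walk. The covariance shrinks at the rate that makes the probability of every event a martingale. Section 2.4 reduces the linear classifiers to finitely many events, and finds a subspace of small codimension along which all their probabilities change slowly. Section 2.5 confines each step of the walk to such a subspace. Section 2.6 combines the two theorems.

### 2.2. Projections with no blind direction

Given $\ell\times d$ matrices $V_{ij}$ and a vector $\mathbf{w}\in\mathbb{R}^d$, let $V_i[\mathbf{w}]$ be the $\ell\times m$ matrix with columns $V_{i1}\mathbf{w},\dots,V_{im}\mathbf{w}$.

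**Lemma 2.3.** *Let $q,n,\ell,N$ be positive integers and put $m=qn$. Suppose that*
$$\max(4m,64q)\leqslant\ell\leqslant d,\qquad N\leqslant d,\qquad n\ell N\geqslant256\,q\log(72q)\,d.$$
*Then there are $\ell\times d$ matrices $V_{ij}$, for $i\leqslant N$ and $j\leqslant m$, with $\|V_{ij}\|\leqslant3\sqrt d$ and the following property. For every unit vector $\mathbf{w}$, all but at most $N/q$ of the matrices $V_i[\mathbf{w}]$ have at least $m-n$ singular values of size at least $\sqrt\ell/8$.*

*Proof.* Draw all entries independently from $\mathcal N(0,1)$, and stack the matrices into an $Nm\ell\times d$ matrix $V$. By lemma 3.1, except with probability at most $(d^2+1)e^{-d/2}$,
$$\|V_{ij}\|\leqslant3\sqrt d\ \text{ for all }i,j,\qquad \|V\|\leqslant3\sqrt{Nm\ell}. \tag{2.2}$$

For an $\ell\times m$ matrix $M$, let $F(M)$ be its Frobenius distance from the matrices of rank at most $m-n$. Then $F$ is 1-Lipschitz, and $F(M)^2$ is the sum of the $n$ smallest squared singular values of $M$. For a fixed unit $\mathbf{w}$, the matrices $V_i[\mathbf{w}]$ have independent standard Gaussian entries. Lemma 3.1 gives
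$$\mathrm{E}F(V_i[\mathbf{w}])\geqslant\sqrt n\,(\sqrt\ell-\sqrt m)\geqslant\tfrac12\sqrt{n\ell},\qquad \operatorname{Var}F(V_i[\mathbf{w}])\leqslant1.$$
Define
$$G(\mathbf{w})=\Big(\sum_{i=1}^N\big(\tfrac12\sqrt{n\ell}-F(V_i[\mathbf{w}])\big)_+^2\Big)^{1/2},\qquad t=\frac18\sqrt{\frac{n\ell N}{q}}.$$
Then $\mathrm{E}G(\mathbf{w})\leqslant\sqrt N\leqslant t$. Also $G(\mathbf{w})$ is a 1-Lipschitz function of the standard Gaussian vector $V\mathbf{w}$, so
$$\Pr\{G(\mathbf{w})>2t\}\leqslant e^{-t^2/2}\leqslant(72q)^{-2d}.$$

Take a $1/(24q)$-net of the unit sphere with at most $(72q)^d$ points. Since $d\geqslant64$, with positive probability (2.2) holds and $G\leqslant2t$ on the whole net. Fix such an outcome. Moving from a net point to a unit vector within distance $1/(24q)$ changes $G$ by at most $\|V\|/(24q)\leqslant t$. Hence $G\leqslant3t$ on the sphere.

Each $i$ with $F(V_i[\mathbf{w}])<\sqrt{n\ell}/8$ contributes more than $9n\ell/64$ to $G(\mathbf{w})^2\leqslant9n\ell N/(64q)$. There are therefore at most $N/q$ such indices. For every other $i$, the $n$-th smallest singular value is at least $\sqrt\ell/8$. □

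### 2.3. Flipping the means on purpose

The projection $V_{ij}$ puts the class means in the right order along $\mathbf{u}$ when $\langle\mathbf{u},V_{ij}(\mu_1-\mu_0)\rangle>0$. We cannot ask this of every $j$: if $\mu_1-\mu_0$ lies in the kernel of $\sum_jV_{ij}$, these numbers sum to zero. The next lemma confines the flipped means to a small set of indices while keeping $\mathbf{u}$ short. Its proof uses the greedy column removal of Avron and Boutsidis [11].

**Lemma 2.4.** *Let $M$ be an $\ell\times m$ matrix with at least $m-n$ singular values of size at least $s>0$, where $1\leqslant n\leqslant m/2$. Then there are a set $J$ of $2n$ indices and a vector $\mathbf{u}\in\mathbb{R}^\ell$ with*
$$(M^T\mathbf{u})_j=1\ \text{ for all }j\notin J,\qquad \|\mathbf{u}\|\leqslant\frac{2m}{s\sqrt n}.$$

*Proof.* Let $U\subset\mathbb{R}^m$ be spanned by the leading $m-n$ right singular vectors. Let $\mathbf{a}_j$ be the orthogonal projection of $\mathbf{e}_j$ onto the $n$-dimensional space $U^\perp$, and put $\mathbf{b}=\sum_j\mathbf{a}_j$. For an index set $J$ such that $B_J=\sum_{j\in J}\mathbf{a}_j\mathbf{a}_j^T$ is invertible on $U^\perp$, define $\Psi(J)=\mathbf{b}^TB_J^{-1}\mathbf{b}$. For the full index set $B_J$ is the identity, so $\Psi=\|\mathbf{b}\|^2\leqslant m$.

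Suppose $|J|>n$. By the Sherman–Morrison formula, deleting $j$ from $J$ preserves invertibility and increases $\Psi$ by
$$\frac{(\mathbf{a}_j^TB_J^{-1}\mathbf{b})^2}{1-\mathbf{a}_j^TB_J^{-1}\mathbf{a}_j},$$
provided the denominator is positive. Over $j\in J$ the numerators sum to $\Psi(J)$, and the denominators are non-negative and sum to $|J|-n$. Some deletion therefore multiplies $\Psi$ by at most $(|J|-n+1)/(|J|-n)$. Repeating this until $|J|=2n$ gives
$$\Psi(J)\leqslant m\,\frac{m-n+1}{n+1}\leqslant\frac{m^2}{n}.$$

Put $f_j=\mathbf{a}_j^TB_J^{-1}\mathbf{b}$ for $j\in J$ and $f_j=0$ otherwise. Then $\sum_jf_j\mathbf{a}_j=\mathbf{b}$ and $\|\mathbf{f}\|^2=\Psi(J)$. The vector $\mathbf{z}=(1,\dots,1)^T-\mathbf{f}$ thus lies in $U$, equals $1$ outside $J$, and has norm at most $2m/\sqrt n$. Since $\mathbf{z}\in U$, we can write $\mathbf{z}=M^T\mathbf{u}$ with $\|\mathbf{u}\|\leqslant\|\mathbf{z}\|/s$. □

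*Proof (of theorem 2.1).*

**Parameters.** Let $q=\lceil10/\varepsilon\rceil$ and $B=256q\log(72q)$. Choose $A\geqslant64q$, depending only on $\varepsilon$, so large that
$$\rho:=\frac1A+\frac B{A^2}\leqslant\frac{\varepsilon}{48^3q^2}.$$
Set
$$\ell=\Big\lceil\frac{Ad}{r\sqrt N}\Big\rceil,\qquad n=\Big\lceil\frac{Bd}{\ell N}\Big\rceil,\qquad m=qn.$$

If $\ell>d$, let every $g_i$ be the identity. By Chebyshev's inequality the nearest mean classifier then has error at most $4/r^2\leqslant\varepsilon$, and we are done.

Assume now that $\ell\leqslant d$. From $N\leqslant r^2\leqslant d$ we get $\ell\geqslant Ad/r^2\geqslant A$ and $\ell\geqslant A\sqrt{d/N}$. Consequently
$$n\leqslant1+\frac{Bd}{\ell N}\leqslant\rho\ell,\qquad \frac{nd}{\ell}\leqslant\frac d\ell+\frac{Bd^2}{\ell^2N}\leqslant\rho r^2. \tag{2.3}$$
In particular $4m\leqslant\ell$, so lemma 2.3 applies. Fix the matrices it provides.

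**The maps.** Let $j(\mathbf{x})$ be the index $j\in\{1,\dots,m\}$ for which the fractional part of $x_1/\sigma$ lies in $[(j-1)/m,\,j/m)$. Define
$$g_i(\mathbf{x})=\big(V_{i,j(\mathbf{x})}\,\mathbf{x},\ \mathbf{e}_{j(\mathbf{x})}\big)\in\mathbb{R}^\ell\times\mathbb{R}^m. \tag{2.4}$$
The dimension is $\ell+m\leqslant4Ad/(r\sqrt N)$.

**The classifier.** Let $P$ be as in the theorem. Write $\mu_1-\mu_0=\Delta\mathbf{w}$ with $\Delta>0$ and $\|\mathbf{w}\|=1$, and put $\bar\mu=(\mu_0+\mu_1)/2$. Consider an index $i$ that is not exceptional for $\mathbf{w}$ in lemma 2.3. Lemma 2.4, applied to $V_i[\mathbf{w}]$, gives $J$ and $\mathbf{u}$ with $\langle\mathbf{u},V_{ij}\mathbf{w}\rangle=1$ for $j\notin J$ and $\|\mathbf{u}\|\leqslant16q\sqrt{n/\ell}$. By (2.3), for every $j$,
$$\|V_{ij}^T\mathbf{u}\|\leqslant48q\sqrt{nd/\ell}\leqslant L:=48q\sqrt\rho\,r.$$
Predict class 1 when $\langle\mathbf{u},V_{i,j(\mathbf{x})}(\mathbf{x}-\bar\mu)\rangle>0$. This rule is linear in $g_i(\mathbf{x})$, because the last $m$ features can carry the offsets $-\langle\mathbf{u},V_{ij}\bar\mu\rangle$.

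**The error.** Draw $\mathbf{x}=\mathbf{x}'+\sigma\zeta\mathbf{e}_1$ from class $y$. Given $\mathbf{x}'$, the density of the fractional part of $x_1/\sigma$ is a sum of integer translates of a unit variance normal density. By unimodality this sum is at most $1+(2\pi)^{-1/2}<2$. Hence
$$\Pr\{j(\mathbf{x})=j\mid\mathbf{x}'\}\leqslant2/m\quad\text{for all }j, \tag{2.5}$$
and so $\Pr\{j(\mathbf{x})\in J\}\leqslant4/q$.

When $j(\mathbf{x})\notin J$ the score equals $(2y-1)\Delta/2+\eta$, where
$$\eta=\langle V_{i,j(\mathbf{x})}^T\mathbf{u},\ \mathbf{x}'-\mu_y\rangle+\sigma\zeta\,\langle V_{i,j(\mathbf{x})}^T\mathbf{u},\ \mathbf{e}_1\rangle.$$
We have $\operatorname{Cov}(\mathbf{x}')\preceq\lambda I$ and $\sigma^2\leqslant\lambda$. By (2.5) the first term has second moment at most $2\lambda L^2$. The second term is at most $\sigma|\zeta|L$ in absolute value. Therefore $\mathrm{E}\eta^2\leqslant6\lambda L^2$, and
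$$\Pr\{|\eta|\geqslant\Delta/2\}\leqslant\frac{24L^2}{r^2}=24\cdot48^2q^2\rho\leqslant\frac\varepsilon2.$$
Thus $\operatorname{err}(g_i,P)\leqslant4/q+\varepsilon/2$. The exceptional indices add at most $1/q$ to the average over the pool, and $5/q+\varepsilon/2\leqslant\varepsilon$. □

### 2.4. Directions that the features hardly see

Arbitrary features can place much information in a very thin slab, so an ordinary finite cover of the halfspaces is not enough for our purpose. We need finitely many sets that *contain* them. The next lemma is the container theorem of Braverman, Kol, Moran and Saxena [12]. Since we also use the shape of the containers, a proof is included in the appendix.

**Lemma 2.5 (Containers).** *Let $\nu$ be a Borel probability measure on $\mathbb{R}^p$ and let $0<\alpha<1/2$. There is a family $\mathcal A$ of sets, each a union of at most $p$ halfspaces of the form $H_{\mathbf{u}}$, with $\log|\mathcal A|\leqslant Cp\log(p/\alpha)$ and the following property. Every $H_{\mathbf{u}}$ is contained in some $A\in\mathcal A$ with $\nu(A\setminus H_{\mathbf{u}})\leqslant\alpha$.*

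A few containers reveal little information about a Gaussian vector. The following lemma turns this into a statement about all the containers at once. The *atoms* of a finite list of sets are the non-empty cells of the partition that they generate.

**Lemma 2.6.** *Let $\mathbf{z}\sim\mathcal N(0,I)$ and let $b\geqslant1$ be an integer. Let $\mathcal F$ be a finite family of Borel subsets of $\mathbb{R}^d$, any $b$ of which have at most $e^h$ atoms. Put $\mathbf{a}(A)=\mathrm{E}[\mathbf{z}\mathbf 1_A(\mathbf{z})]$. Then there is a subspace $W$ of dimension at most $b$ with*
$$\operatorname{dist}(\mathbf{a}(A),W)^2\leqslant\frac h{2b}\quad\text{for all }A\in\mathcal F.$$

*Proof.* Choose $A_1,\dots,A_b$ greedily, each time maximising the distance of $\mathbf{a}(A_s)$ from the span of its predecessors. Break ties by a fixed ordering of $\mathcal F$. Let $W$ be the final span, and let $\delta$ be the largest remaining distance. We may assume $\delta>0$. Then every chosen distance was at least $\delta$, so Gram–Schmidt gives orthonormal vectors $\theta_s$ with $\langle\mathbf{a}(A_s),\theta_s\rangle\geqslant\delta$.

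Let $\bar{\mathbf{z}}$ be the conditional expectation of $\mathbf{z}$ given the atom of $A_1,\dots,A_b$ that contains it. An indicator has variance at most $1/4$, so
$$\delta\leqslant\operatorname{Cov}\big(\mathbf 1_{A_s},\langle\bar{\mathbf{z}},\theta_s\rangle\big)\leqslant\tfrac12\big(\mathrm{E}\langle\bar{\mathbf{z}},\theta_s\rangle^2\big)^{1/2}.$$
Squaring and summing over $s$ gives $4b\delta^2\leqslant\mathrm{E}\|\bar{\mathbf{z}}\|^2$.

Consider an atom of probability $\pi>0$, on which $\bar{\mathbf{z}}=\mathbf{v}$. By Jensen's inequality,
$$e^{\|\mathbf{v}\|^2}\leqslant\mathrm{E}\big[e^{\langle\mathbf{v},\mathbf{z}\rangle}\mid\text{the atom}\big]\leqslant e^{\|\mathbf{v}\|^2/2}/\pi,$$
so $\|\mathbf{v}\|^2\leqslant2\log(1/\pi)$. Hence $\mathrm{E}\|\bar{\mathbf{z}}\|^2$ is at most twice the entropy of the partition, and so at most $2h$. □

### 2.5. Constructing two classes that look alike

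The walk below is a discrete form of Eldan's stochastic localisation [13]. Freezing selected directions during such a process was used by Klartag [14] to keep a barycentre on a complex-analytic set, and by Lovett and Meka [15] in discrepancy theory. Here two walks share their frozen directions, which keeps their covariances equal.

*Proof (of theorem 2.2).* Put $\alpha=(1/2-\varepsilon)/4$ and $p=k+1$. We take $c_\varepsilon\leqslant1/4000$. Since $N\leqslant r\sqrt N$, (2.1) then gives $d\geqslant2000N$ and $p\leqslant2k\leqslant d$. Let
$$b=\Big\lfloor\frac d{2000N}\Big\rfloor\geqslant\frac d{4000N},\qquad T=\frac{4r^2}{5d}\leqslant\frac45.$$

**The events.** Write $\hat g_i=(g_i,1)\in\mathbb{R}^p$, and let $\nu_i$ be the law of $\hat g_i$ under $\mathcal N(0,I)$. Let $\mathcal A_i$ be the family given by lemma 2.5 for $\nu_i$, and put $\mathcal F_i=\{\hat g_i^{-1}(A):A\in\mathcal A_i\}$. Their union $\mathcal F$ satisfies
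$$\log(20|\mathcal F|)\leqslant C_\varepsilon k\log d. \tag{2.6}$$
Any $b$ members of one family $\mathcal F_i$ are determined by $bp$ halfspaces in $\mathbb{R}^p$. By lemma 3.2 they have at most $(bp+1)^p\leqslant e^h$ atoms, where $h=4k\log d$.

For $A\in\mathcal F$ and $I/5\preceq\Sigma\preceq I$, let $\phi_A(\mu,\Sigma)$ be the probability of $A$ under $\mathcal N(\mu,\Sigma)$. Its gradient in $\mu$ is
$$\nabla\phi_A(\mu,\Sigma)=\Sigma^{-1/2}\,\mathrm{E}\big[\mathbf{z}\,\mathbf 1_A(\mu+\Sigma^{1/2}\mathbf{z})\big].$$
Apply lemma 2.6 to the preimage of each $\mathcal F_i$ under $\mathbf{z}\mapsto\mu+\Sigma^{1/2}\mathbf{z}$. Add the $N$ resulting subspaces and multiply by $\Sigma^{-1/2}$. This gives a subspace $W(\mu,\Sigma)$ of dimension at most $Nb$ such that, for all $A\in\mathcal F$,
$$\operatorname{dist}\big(\nabla\phi_A(\mu,\Sigma),W(\mu,\Sigma)\big)^2\leqslant v:=\frac{5h}{2b}\leqslant\frac{CNk\log d}{d}. \tag{2.7}$$
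The greedy construction makes $W(\mu,\Sigma)$ a Borel function of its arguments.

**The walk.** Let $n$ be a large integer and let $\tau=T/n$. Start from $\mu_0^0=\mu_1^0=0$ and $\Sigma^0=I$, where superscripts denote time. At step $t<n$, let $\Pi^t$ be the orthogonal projection onto the orthogonal complement of $W(\mu_0^t,\Sigma^t)+W(\mu_1^t,\Sigma^t)$. Draw independent standard Gaussian vectors $\xi_0^t,\xi_1^t$ and set
$$\mu_y^{t+1}=\mu_y^t+\sqrt\tau\,\Pi^t\xi_y^t\quad(y=0,1),\qquad \Sigma^{t+1}=\Sigma^t-\tau\Pi^t.$$
Throughout the walk,
$$I/5\preceq(1-T)I\preceq\Sigma^t\preceq I,\qquad \operatorname{tr}(I-\Pi^t)\leqslant2Nb\leqslant d/1000.$$

**The means move apart.** Let $D=\mu_1^n-\mu_0^n$, and let $D'=\sqrt\tau\sum_t(\xi_1^t-\xi_0^t)$, which has law $\mathcal N(0,2TI)$. Martingale increments are orthogonal, so
$$\mathrm{E}\|D'-D\|^2=2\tau\sum_t\mathrm{E}\operatorname{tr}(I-\Pi^t)\leqslant\frac{2Td}{1000}.$$
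By Markov's inequality, $\|D'-D\|\leqslant0.1\sqrt{2Td}$ with probability at least $0.9$. By Chebyshev's inequality for $\chi^2_d$, with $d\geqslant2000$, also $\|D'\|\geqslant0.9\sqrt{2Td}$ with probability at least $0.9$. Hence with probability at least $0.8$,
$$\|\mu_1^n-\mu_0^n\|\geqslant0.8\sqrt{2Td}>r. \tag{2.8}$$

**The events keep their probabilities.** Averaging $\mathcal N(\mu+\sqrt\tau\Pi\xi,\ \Sigma-\tau\Pi)$ over a standard Gaussian $\xi$ returns $\mathcal N(\mu,\Sigma)$. Thus $\phi_A(\mu_y^t,\Sigma^t)$ is a martingale for every $A$ and $y$. Split its increment as $X_t+R_t$, where
$$X_t=\sqrt\tau\,\big\langle\Pi^t\nabla\phi_A(\mu_y^t,\Sigma^t),\ \xi_y^t\big\rangle.$$

Given the past, $X_t$ is a centred Gaussian, and by (2.7) its variance is at most $\tau v$. Hence $\mathrm{E}\exp(\theta\sum_tX_t)\leqslant\exp(\theta^2Tv/2)$ for all real $\theta$, and
$$\Pr\Big\{\sum_tX_t>\frac\alpha2\Big\}\leqslant\exp\Big(-\frac{\alpha^2}{8Tv}\Big).$$
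By (2.6), (2.7) and (2.1),
$$Tv\log(20|\mathcal F|)\leqslant C_\varepsilon\frac{r^2Nk^2\log^2d}{d^2}\leqslant C_\varepsilon c_\varepsilon^2.$$
Choose $c_\varepsilon$ so that the right hand side is at most $\alpha^2/8$. By the union bound, with probability at least $0.9$ we have $\sum_tX_t\leqslant\alpha/2$ for all $2|\mathcal F|$ pairs $(A,y)$.

The remainders $R_t$ are also martingale differences. The second derivatives of $\phi_A$ in $\mu$, and its first derivatives in $\Sigma$, are bounded by the $L^1$ norms of the corresponding derivatives of the Gaussian density. On $I/5\preceq\Sigma\preceq I$ these norms are bounded in terms of $d$ alone. Taylor's theorem gives $|R_t|\leqslant C(d)\,\tau\,(1+\|\xi_y^t\|^2)$, so
$$\mathrm{E}\Big(\sum_tR_t\Big)^2\leqslant C'(d)\,n\tau^2=C'(d)\,T^2/n.$$
The family $\mathcal F$ does not depend on $n$. For $n$ large enough, therefore, with probability at least $0.9$ we have $\sum_tR_t\leqslant\alpha/2$ for all pairs $(A,y)$.

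It follows that some outcome satisfies (2.8) together with
$$\phi_A(\mu_y^n,\Sigma^n)\leqslant\phi_A(0,I)+\alpha\quad\text{for all }A\in\mathcal F,\ y\in\{0,1\}. \tag{2.9}$$
Take $\mu_y=\mu_y^n$ and $\Sigma=\Sigma^n$ from this outcome.

**Every classifier fails.** Fix $i$, and let $Q_y$ be the law of $\hat g_i$ under $\mathcal N(\mu_y,\Sigma)$. Given $\mathbf{u}\in\mathbb{R}^p$, let $A\in\mathcal A_i$ be a container of $H_{\mathbf{u}}$. By (2.9),
$$Q_y(H_{\mathbf{u}})\leqslant Q_y(A)\leqslant\nu_i(A)+\alpha\leqslant\nu_i(H_{\mathbf{u}})+2\alpha.$$
All three measures are carried by the hyperplane on which the last coordinate is $1$. On that hyperplane the complement $H_{\mathbf{u}}^c$ is the decreasing limit of $H_{-\mathbf{u}+s\mathbf{e}_p}$ as $s\downarrow0$. So we also have $Q_y(H_{\mathbf{u}}^c)\leqslant\nu_i(H_{\mathbf{u}}^c)+2\alpha$, and therefore
$$|Q_1(H_{\mathbf{u}})-Q_0(H_{\mathbf{u}})|\leqslant4\alpha.$$
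Every linear classifier on $g_i$ predicts class 1 exactly when $\hat g_i(\mathbf{x})$ lies in some $H_{\mathbf{u}}$. Its error is
$$\tfrac12\big(Q_0(H_{\mathbf{u}})+1-Q_1(H_{\mathbf{u}})\big)\geqslant\tfrac12-2\alpha>\varepsilon.\qquad\square$$

#### 2.5.1. Remark

If in addition $r^2\leqslant(1/4-\varepsilon/2)\sqrt d$, the classes in theorem 2.2 can be taken with $\Sigma=I$, after reducing $c_\varepsilon$.

To see this, note that $\frac12(s-1-\log s)\leqslant(1-s)^2$ for $s\in[1/5,1]$. The relative entropy of $\mathcal N(\mu,\Sigma)$ with respect to $\mathcal N(\mu,I)$ is therefore at most $dT^2$. By Pinsker's inequality, replacing $\Sigma$ by $I$ changes the error of any classifier by at most $T\sqrt{d/2}\leqslant r^2/\sqrt d$. Now apply the theorem with $1/4+\varepsilon/2$ in place of $\varepsilon$.

### 2.6. Corollary to theorems 2.1 and 2.2

Fix $\sigma>0$. Let $K(d,r,N,\varepsilon)$ be the least $k$ for which some pool of $N$ maps into $\mathbb{R}^k$ has average error at most $\varepsilon$ on every $r$-separated pair of Gaussians with covariances $\Sigma_y\succeq\sigma^2I$.

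**Corollary 2.7.** *For $0<\varepsilon<1/2$, $4/\varepsilon\leqslant r^2\leqslant d$ and $1\leqslant N\leqslant r^2$,*
$$c_\varepsilon\frac{d}{r\sqrt N\log d}\ \leqslant\ K(d,r,N,\varepsilon)\ \leqslant\ C_\varepsilon\frac{d}{r\sqrt N}.$$
*The same bounds hold if the classes must have a common covariance, or if the average over the pool is replaced by the minimum.*

*Proof.* The upper bound is theorem 2.1. For the lower bound, apply theorem 2.2 to the maps $\mathbf{x}\mapsto g_i(\sqrt5\,\sigma\mathbf{x})$ and scale the resulting classes by $\sqrt5\,\sigma$. They remain $r$-separated, and their common covariance is at least $\sigma^2I$. □

### 2.7. Relation to the bound of Durrant and Kabán

Take $c$-separated classes with $c\leqslant1$ fixed and $d$ large. The bound (1.1) uses order $1/c^2$ random features, independently of $d$. By corollary 2.7, a single map that serves all such pairs needs $\sqrt d/c$ features, up to a factor $\log d$ and constants depending on $\varepsilon$. The dimension-free character of (1.1) therefore depends on the averaging, but a reduction from $d$ to order $\sqrt d$ does not.

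Between these cases, each random bit lowers both bounds in corollary 2.7 by a factor $\sqrt2$. After about $2\log_2r$ bits the upper bound reaches the order $d/r^2$ of (1.1).

Mean flipping also plays a different part. In [1] it is a finite sample effect whose probability must be controlled. For the maps (2.4), flipping the means under a few of the projections is what allows one weight vector to serve all the others. FLD in the feature space takes its direction from the overall mean difference, and lemma 1.1 shows that this can vanish.

## 3. Discussion and future work

For Gaussian classes with separation at most $\sqrt d$ and covariances bounded below, we have determined how the number of non-adaptive features depends on the randomness available, to within a factor $\log d$ at fixed target error. The upper bound needs only finite variance and a small Gaussian component. It thus covers heavy-tailed classes of the kind left open in [1], although with a different map and classifier.

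Several questions remain. The logarithm comes from the size and shape of the containers in lemma 2.5, and we do not know whether it is needed. We have not determined the dependence on $\varepsilon$. For exactly spherical classes our lower bound covers only $r=O(d^{1/4})$. The matrices in lemma 2.3 are shown to exist by a probabilistic argument, and an explicit construction would be useful.

Finally, for $r>\sqrt d$ theorem 2.1 still supplies a single map with $O(\sqrt d)$ features, since such classes are also $\sqrt d$-separated. Theorem 2.2 does not apply in that range. It would be interesting to know whether order $\sqrt d$ features remain necessary however far apart the classes are.

## Appendix

### 3.1. Proof of the container lemma

*Proof (of lemma 2.5).* Consider all sets of the form $(H_{\mathbf{u}_1}\cup\dots\cup H_{\mathbf{u}_p})\setminus H_{\mathbf{u}}$. By lemma 3.2 they cut out at most $(n+1)^{p(p+1)}$ subsets of any $n$ points, so their VC dimension is at most $Cp^3$. By the same lemma, some set $S$ of at most $Cp^3/\alpha^2$ points meets each of them that has measure greater than $\alpha$. Add the standard basis to $S$, so that $S$ spans $\mathbb{R}^p$.

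The *pattern* of a vector $\mathbf{w}$ is the list of the signs, in $\{-,0,+\}$, of $\langle\mathbf{w},\mathbf{s}\rangle$ for $\mathbf{s}\in S$. Fix one representative vector for each pattern that occurs.

Given $\mathbf{u}$, put $\mathbf{w}_1=\mathbf{u}$. While $\mathbf{w}_i\neq0$, let $\mathbf{u}_i$ be the representative of its pattern and set
$$t_i=\min\Big\{\frac{\langle\mathbf{w}_i,\mathbf{s}\rangle}{\langle\mathbf{u}_i,\mathbf{s}\rangle}:\ \mathbf{s}\in S,\ \langle\mathbf{w}_i,\mathbf{s}\rangle\neq0\Big\}>0,\qquad \mathbf{w}_{i+1}=\mathbf{w}_i-t_i\mathbf{u}_i.$$
Each step turns at least one non-zero sign into zero and changes no sign in any other way.

Let $E_i$ be the span of the points of $S$ orthogonal to $\mathbf{w}_i$. The zeros in the pattern of $\mathbf{w}_i$ are exactly the points of $S\cap E_i$, so the subspaces $E_i$ increase strictly. The process therefore stops after $l\leqslant p$ steps, with $\mathbf{u}=\sum_{i\leqslant l}t_i\mathbf{u}_i$.

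Put $A=\bigcup_{i\leqslant l}H_{\mathbf{u}_i}$, which is empty if $\mathbf{u}=0$. Since all $t_i$ are positive, $H_{\mathbf{u}}\subseteq A$. A point of $S$ that is positive for some $\mathbf{u}_i$ is also positive for $\mathbf{u}$. Thus $A\setminus H_{\mathbf{u}}$ misses $S$, and so has measure at most $\alpha$.

It remains to count the sets $A$. Each is determined by the pattern of $\mathbf{u}$ and the chain $E_1\subset\dots\subset E_l$. A pattern is determined by $S\cap H_{\mathbf{u}}$ and $S\cap H_{-\mathbf{u}}$, so there are at most $(|S|+1)^{2p}$ patterns. A chain is determined by its set of dimensions and by an ordered basis, chosen from $S$, whose initial segments span its members. There are therefore at most $2^p|S|^p$ chains. Altogether $|\mathcal A|\leqslant(|S|+1)^{4p}$, which gives the stated bound. □

### 3.2. Standard results

**Lemma 3.1** ([16, 17])**.** *If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\leqslant1$ and $\Pr\{f>\mathrm{E}f+t\}\leqslant e^{-t^2/2}$ for all $t\geqslant0$. If $a\geqslant b$, the extreme singular values of an $a\times b$ matrix with independent standard Gaussian entries satisfy*
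$$\sqrt a-\sqrt b\leqslant\mathrm{E}s_{\min}\leqslant\mathrm{E}s_{\max}\leqslant\sqrt a+\sqrt b.$$
*For $0<\eta\leqslant1$, the unit sphere of $\mathbb{R}^d$ has an $\eta$-net with at most $(3/\eta)^d$ points.*

**Lemma 3.2** (Sauer's lemma and the $\varepsilon$-net theorem, see [18])**.** *The halfspaces $H_{\mathbf{u}}\subset\mathbb{R}^p$ cut out at most $(n+1)^p$ subsets of any $n$ points. Exchanging points and normal vectors, any $n$ such halfspaces have at most $(n+1)^p$ atoms.*

*Let a semialgebraic family of subsets of $\mathbb{R}^p$ have VC dimension at most $V\geqslant1$, let $\nu$ be a Borel probability measure, and let $0<\alpha<1/2$. Then some set of at most $CV/\alpha^2$ points meets every member of the family whose measure exceeds $\alpha$.*
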